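\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On comparison and identification of Archimedean copulas through the
second-order statistic of identically distributed random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}Abstract\end{center}
Take two batches of $n\ge3$ random variables with one common continuous
marginal distribution, each coupled by an Archimedean survival copula. We ask
when their second-order statistics can be stochastically ordered, or equal in
law. If one generator is log-concave, they are ordered only when the copulas
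coincide. For a completely monotone generator with nonzero tail indices, we
find the two critical values of the index past which an ordering against some
other Archimedean copula exists, first in one direction and then in both. The
directions for $n=3$ are opposite to those for $n\ge4$. Given the marginal,
the law of the second-order statistic determines the copula under a condition
on one tail of the generator. Without that condition, for every $n\ge4$, a
continuum of Archimedean copulas can share this law.

\section{Introduction}
Write $X_{1:n}\le\cdots\le X_{n:n}$ for the order statistics of
$X_1,\ldots,X_n$. A system that tolerates one component failure, called a
fail-safe system, stops at time $X_{2:n}$. The same statistic is the payment
in a second-price reverse auction. Its stochastic comparison was studied for
independent exponential variables by \citet{Pal}, and for exponentiated
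location-scale (ELS) variables, independent or coupled by Archimedean copulas,
by \citet{DK}. \citet{Bar} and \citet{Lv} gave further conditions for two
batches that share an Archimedean copula.

Less is known when the copula changes. For sample extremes it is enough to
order the copulas pointwise, which follows from super-additivity of a
composition of the generators (see \citealp{LF}). \citet{AHO} allow different
generators for series and parallel systems, but use a common copula for
intermediate order statistics. \citet{Tor} compares general coherent systems
under different copulas, taking an inequality between their distortion
functions as a hypothesis. Theorems 3.15--3.18 of \citet{DK} assert that sub-
or super-additivity also orders second-order statistics, provided one
generator is log-concave. We shall see that this assertion is incorrect.

Work on recovering an Archimedean copula from a univariate law has centred on
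two functions. One is the diagonal section, which is the law of a sample
extreme. It has been treated under Frank's condition that the diagonal has
slope $n$ at $1$; see \citet{AFS}, \citet{EGH} and \citet{FNS}. The other is
the Kendall distribution function, which \citet{Die} showed to determine the
copula in every dimension. We know of no corresponding result for the
second-order statistic alone.

\subsection{The question, the answer and plan of the paper}
A comparison theorem based on majorization contains the special case in which
all the marginals are equal. It is therefore natural to isolate the effect of
the generator and ask the following.
\begin{quote}
Fix a common continuous marginal and an Archimedean survival copula. Does any
other Archimedean copula make $X_{2:n}$ stochastically larger, make it
stochastically smaller, or leave its law unchanged?
\end{quote}
For $n\ge3$ we obtain the following answers. In each of them the competing
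generator is arbitrary.
\begin{itemize}
\item None of the three is possible if the given generator is log-concave or,
more generally, stable at both ends in the sense of Definition \ref{d:stable}
(Theorem \ref{t:rigid}). This covers independence and the Frank and
Ali--Mikhail--Haq copulas.
\item For a generator with nonzero tail indices, a different and pointwise
larger copula cannot make $X_{2:3}$ stochastically larger, and cannot make
$X_{2:n}$ stochastically smaller when $n\ge4$ (Theorem \ref{t:dir}). The
switch occurs because $(n-1)^n>n^{n-1}$ exactly when $n\ge4$.
\item If such a generator is also completely monotone, two explicit thresholds
for a tail index decide which orderings occur, except at the thresholds
themselves (Theorem \ref{t:thr}).
\item The law of $X_{2:n}$ determines the copula if the generator is stable at
just one end (Theorem \ref{t:id}). This covers the Gumbel copulas, for which
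the law of $X_{1:n}$ does not suffice. For $n\ge4$ the hypothesis cannot be
dropped (Theorem \ref{t:non}).
\end{itemize}

The proofs rest on one observation. In logarithmic time, the generator solves
a three-point equation of travelling-wave type, and this equation has a
maximum principle. Several tools are borrowed from the theory of such waves:
the sliding method of \citet{BN}, the uniqueness arguments for bistable fronts
of \citet{FM} and \citet{Chen}, and the familiar subsolution formed from a
difference of two exponentials. One of our thresholds corresponds to the
distinction between pushed and pulled fronts in \citet{Sto}. The scaling
factor $\rho$ below, its a priori bound and the propagation of near-maxima
have counterparts in \citet{Die}, where the equation is a different one.

Section 2 contains notation and four lemmas. Subsection 3.1 treats stochastic
ordering and Subsection 3.2 treats equality in law. Section 4 gives
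applications, and Section 5 lists what remains open. Throughout, $n\ge3$ is
fixed, monotonicity is meant in the weak sense, and $f\asymp g$ means that
$f/g$ lies between two positive constants. For $x>0$ we write
\[
x^-=\frac{x}{n-1},\qquad x^+=\frac{nx}{n-1}.
\]

\section{Preliminaries}
\subsection{Generators and their tails}
We write $W\le_{st}Z$ if $P(W>x)\le P(Z>x)$ for all $x$. A \emph{generator}
is a continuous function $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=1$ and
$\psi(\infty)=0$, such that on $(0,\infty)$ we have $(-1)^j\psi^{(j)}\ge0$ for
$j\le n-2$ and $(-1)^{n-2}\psi^{(n-2)}$ is decreasing and convex. Put
$\omega=\inf\{t:\psi(t)=0\}$, and call $\psi$ \emph{strict} if
$\omega=\infty$. Let $\phi$ be the inverse of $\psi$ on $[0,\omega]$. The
$n$-dimensional Archimedean copulas are exactly the functions
\[
C_\psi(u_1,\ldots,u_n)=\psi\big(\phi(u_1)+\cdots+\phi(u_n)\big)
\]
(see \citealp{MN}). Two generators give the same copula if and only if
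$\psi_1(t)=\psi_2(ct)$ for some $c>0$. If $\phi_2\circ\psi_1$ is
super-additive, then $C_{\psi_1}\le C_{\psi_2}$ \citep[Lemma A.1]{LF}.

Since $n\ge3$, the function $\kappa=-\psi'$ is convex and decreasing on
$(0,\infty)$. It is therefore positive and strictly decreasing on
$(0,\omega)$. From $t\kappa(t)\le2[\psi(t/2)-\psi(t)]$ we get
\begin{equation}\label{e:tk}
t\kappa(t)\to0\quad\text{as }t\to0\text{ and as }t\to\infty.
\end{equation}

Let $X_1,\ldots,X_n$ have survival copula $C_\psi$ and common survival
function $\bar F$. By inclusion--exclusion, $X_{2:n}$ has survival function
$h_\psi(\bar F)$, where $h_\psi(0)=0$ and
\begin{equation}\label{e:wave}
h_\psi(\psi(t))=L\psi(t),\qquad Lf(t):=nf((n-1)t)-(n-1)f(nt).
\end{equation}
Thus $h_\psi$ is the distortion function of the system, in the sense of
\citet{Nav}. Differentiation gives
\begin{equation}\label{e:hprime}
h_\psi'(\psi(t))=n(n-1)\,\frac{\kappa((n-1)t)-\kappa(nt)}{\kappa(t)},
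\qquad 0<t<\omega.
\end{equation}
This is positive exactly when $(n-1)t<\omega$. In particular, $h_\psi$ is
strictly increasing if $\psi$ is strict, and vanishes near $0$ otherwise.

\begin{definition}\label{d:stable}
A generator $\psi$ is stable at $0$ if $h_\psi'\le1$ on some interval
$(1-\eps,1)$. It is stable at $\infty$ if $h_\psi'\le1$ on some interval
$(0,\eps)$.
\end{definition}

\begin{definition}
A generator $\psi$ has index $\nu_0\in(0,1]$ at $0$ if
$(1-\psi(rt))/(1-\psi(t))\to r^{\nu_0}$ as $t\to0$, for all $r>1$. It has
index $\nu_\infty\in[-\infty,0)$ at $\infty$ if
$\psi(rt)/\psi(t)\to r^{\nu_\infty}$ as $t\to\infty$, for all $r>1$. A
non-strict generator is assigned $\nu_\infty=-\infty$. We say that $\psi$ has
nonzero tail indices if it has both indices in these ranges.
\end{definition}

We have $Lt^z=M(z)t^z$, where
\[
M(z)=n(n-1)^z-(n-1)n^z,\qquad M(-\infty)=0,\quad M(0)=1,\quad M(1)=0.
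\]
The function $M$ increases strictly up to
\[
z_n=1-\frac{\log\big(\log n/\log(n-1)\big)}{\log\big(n/(n-1)\big)}
\]
and then decreases strictly. The slope $M'(0)=\log[(n-1)^n/n^{n-1}]$ is
negative for $n=3$. It is positive for $n\ge4$, because
$(n/(n-1))^{n-1}<e<n-1$. Hence $M(z)=1$ has exactly one nonzero root $w_n$,
and
\[
w_3<z_3<0,\qquad 0<z_n<w_n<1\quad(n\ge4).
\]
Rounded values are as follows.
\[
\begin{array}{c|rrrr}
n&3&4&5&10\\\hline
z_n&-0.14&0.19&0.33&0.56\\
w_n&-0.28&0.36&0.58&0.85
\end{array}
\]

\begin{lemma}\label{l:tails}
If $\nu_0$ exists, then $h_\psi'(1-)=M(\nu_0)$. If $\nu_\infty$ exists, then
$h_\psi'(0+)=M(\nu_\infty)$. Consequently:
\begin{itemize}
\item[(i)] $\psi$ is stable at $0$ if $\psi'(0+)$ is finite, or if $n=3$ and
$\nu_0$ exists;
\item[(ii)] $\psi$ is stable at $\infty$ if $\nu_\infty=-\infty$, or if
$n\ge4$ and $\nu_\infty$ exists;
\item[(iii)] a log-concave generator is stable at both ends.
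\end{itemize}
\end{lemma}
\begin{proof}
For a finite nonzero index $\nu$, the monotone density theorem
\citep[Section 1.7]{BGT} gives $\kappa(rt)/\kappa(t)\to r^{\nu-1}$ at the end
in question. Now apply \eqref{e:hprime}. If $\psi$ is strict and
$\nu_\infty=-\infty$, then
\[
\frac{\kappa((n-1)t)}{\kappa(t)}\le\frac{\kappa(2t)}{\kappa(t)}
\le\frac{2\psi(3t/2)}{\psi(t)-\psi(2t)}\to0 .
\]
The non-strict case was noted above. Parts (i) and (ii) follow from the shape
of $M$, since a finite $\psi'(0+)$ gives $\nu_0=1$. If $\psi$ is log-concave,
then $\kappa/\psi$ is increasing and $\psi(rt)\le\psi(t)^r$ for $r>1$. So
$\psi'(0+)$ is finite and $\nu_\infty=-\infty$.
\end{proof}

\subsection{Comparison of two generators}
Given $\psi_1$ and $\psi_2$, we use the notation $\phi_i,\omega_i,h_i,C_i$ in
the obvious way. Let $I=\{t\in(0,\infty):t\le\omega_1\}$ and define
\[
\rho(t)=\frac{\phi_2(\psi_1(t))}{t}\quad(t\in I),\qquad
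\rho(t)=\infty\quad(t>\omega_1).
\]
Then $\rho$ takes values in $(0,\infty]$, is continuous on $I$, and is lower
semicontinuous on $(0,\infty)$. It is finite for $t<\omega_1$, and it is
constant on $I$ if and only if $C_1=C_2$. For $0<c<\infty$ put
$D_c(t)=\psi_1(t)-\psi_2(ct)$. If $\rho(t)\ge c$ then $D_c(t)\le0$, and if
$\rho(t)=c$ then $D_c(t)=0$. Both converses hold for $t<\omega_1$.

Suppose $h_1\le h_2$, and let $h$ be either $h_1$ or $h_2$. By \eqref{e:wave},
$L\psi_1\le h(\psi_1)$ and $L\psi_2\ge h(\psi_2)$. Evaluating these at $x^-$
and $cx^-$, respectively, and subtracting, we obtain
\begin{equation}\label{e:three}
nD_c(x)\le(n-1)D_c(x^+)+\big[h(\psi_1(x^-))-h(\psi_2(cx^-))\big].
\end{equation}

For $a>0$ define $T_a:[a,na]\to[a,na)$ by $T_ax=x^+$ if $x<(n-1)a$, and
$T_ax=x^-$ otherwise. In the variable $\log x$, this is the rotation by
$\log(n/(n-1))$ modulo $\log n$. It is an irrational rotation, because $n$ and
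$n-1\ge2$ are coprime. All its orbits are therefore dense.

\begin{lemma}\label{l:strong}
Let $h_1\le h_2$ and $\rho(x)=c<\infty$.
\begin{itemize}
\item[(i)] If $\rho(x^-)\ge c$ and $\rho(x^+)\ge c$, then $\rho(x^-)=c$. If in
addition $x^+<\omega_1$, then $\rho(x^+)=c$.
\item[(ii)] If $\rho\ge c$ on $[x/n^2,n^2x]$, then $\rho=c$ on
$[x/n,nx]\cap I$.
\end{itemize}
In particular, if $\rho$ attains its infimum over $(0,\infty)$, then
$C_1=C_2$.
\end{lemma}
\begin{proof}
(i) Use \eqref{e:three} with $h=h_1$. The left side is zero and both terms on
the right are nonpositive, so both vanish. As $x\le\omega_1$, formula
\eqref{e:hprime} shows that $h_1$ is strictly increasing on $[\psi_1(x^-),1]$.
Hence $D_c(x^-)=D_c(x^+)=0$.

(ii) Let $x\in[a,na]\subset I$. By (i), $\rho=c$ along the $T_a$-orbit of $x$,
and so on all of $[a,na]$. These intervals cover $[x/n,nx]\cap I$.

Finally, (ii) shows that the set of global minimizers is open and closed in
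$I$.
\end{proof}

\begin{lemma}\label{l:ends}
Let $h_1\le h_2$, $h\in\{h_1,h_2\}$ and $z<1$.
\begin{itemize}
\item[(i)] Suppose $h'\le M(z)$ near $1$ and
$\limsup_{t\to0}t^{-z}D_c(t)\le0$ for every $c$. Then $\rho$ attains its
infimum on every interval $(0,y]$.
\item[(ii)] Suppose $h'\le M(z)$ near $0$ and
$\limsup_{t\to\infty}t^{-z}D_c(t)\le0$ for every $c$. Then $\rho$ attains its
infimum on every interval $[y,\infty)$.
\end{itemize}
The hypotheses hold with $z=0$ if $\psi_1$ or $\psi_2$ is stable at $0$ in
case (i), or at $\infty$ in case (ii).
\end{lemma}
\begin{proof}
(i) Take $a<\min(\omega_1,y/n)$ so small that $h'\le M(z)$ on $[\psi_1(a),1)$,
and let $c=\min_{[a,na]}\rho$. For $t\le a$, both $\psi_1(t)$ and $\psi_2(ct)$
are at least $\psi_1(a)$. Suppose $W(t)=t^{-z}D_c(t)$ is positive somewhere on
$(0,na]$. It then has a maximum $m>0$ there, and its largest maximizer $x$
satisfies $x<a$. The bracket in \eqref{e:three} is at most $M(z)m(x^-)^z$.
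Dividing \eqref{e:three} by $(x^-)^z$ gives
\[
n(n-1)^zm\le(n-1)n^zW(x^+)+M(z)m,
\]
that is, $W(x^+)\ge m$. This contradicts the choice of $x$. So $\rho\ge c$ on
$(0,a]$, and the infimum over $(0,y]$ is the minimum over $[a,y]$.

(ii) Lower semicontinuity suffices if $\omega_1<\infty$. Otherwise take $a>y$
so large that $h'\le M(z)$ on $(0,\psi_1(a)]$, and define $c$ and $W$ as
before. If $W$ were positive somewhere on $[a,\infty)$, its largest maximizer
there would satisfy $x>na$, so that $x^->a$. The same computation gives a
contradiction. Hence $\rho\ge c$ on $[a,\infty)$.
\end{proof}

We also need an exact formula for $h_1-h_2$. Suppose
$\psi_1(t)=\psi_2(t\rho(t))$ at $t=x^-,x,x^+$, and let $\kappa=-\psi_2'$. At
$u=\psi_1(x^-)$, equation \eqref{e:wave} gives
\begin{align*}
h_1(u)-h_2(u)={}&n\big[\psi_2(x\rho(x))-\psi_2(x\rho(x^-))\big]\\
&-(n-1)\big[\psi_2(x^+\rho(x^+))-\psi_2(x^+\rho(x^-))\big].
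\end{align*}
Since $(n-1)x^+=nx$, this can be written as
\begin{equation}\label{e:Q}
\begin{split}
h_1(u)-h_2(u)&=nx\,Q_\rho(x),\\
Q_\rho(x)&:=\int_{\rho(x)}^{\rho(x^+)}\kappa(x^+r)\,dr
-\int_{\rho(x^-)}^{\rho(x)}\big[\kappa(xr)-\kappa(x^+r)\big]dr .
\end{split}
\end{equation}
The last lemma lets us prescribe $\rho$ and obtain a generator. Write
$\partial=t\,d/dt$ and $\|f\|=\max_{0\le j\le n}\sup_{t>0}|\partial^jf(t)|$.

\begin{lemma}\label{l:pert}
Let $\psi$ be a completely monotone generator and $J\subset(0,\infty)$.
Suppose that, for some constant $K$,
\begin{equation}\label{e:comp}
t^k|\psi^{(k)}(t)|\le Kt^j|\psi^{(j)}(t)|\qquad(t\in J,\ 1\le k\le j\le n).
\end{equation}
If $\rho\in C^n$ and $\|\rho-1\|$ is small enough, then
$\chi(t)=\psi(t\rho(t))$ satisfies $(-1)^j\chi^{(j)}(t)>0$ for $1\le j\le n$
whenever $t\rho(t)\in J$.
\end{lemma}
\begin{proof}
Let $\eps=\|\rho-1\|$ and $f=t\rho$. Then $f/t$ and $f'$ are $1+O(\eps)$, and
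$t^{i-1}f^{(i)}=O(\eps)$ for $2\le i\le n$. Fa\`a di Bruno's formula gives
\[
t^j\chi^{(j)}(t)=(1+O(\eps))f^j\psi^{(j)}(f)
+O(\eps)\sum_{1\le k<j}f^k|\psi^{(k)}(f)|.
\]
By \eqref{e:comp}, the first term determines the sign.
\end{proof}

\section{Main results}
Unless stated otherwise, $\bm X=(X_1,\ldots,X_n)$ and $\bm Y=(Y_1,\ldots,Y_n)$
have survival copulas $C_1$ and $C_2$, and all $2n$ variables have the same
continuous distribution. Thus $X_{2:n}\le_{st}Y_{2:n}$ if and only if
$h_1\le h_2$.

\subsection{Stochastic ordering}
The first theorem gives conditions under which the two survival functions must
cross. No order relation between the copulas is assumed.

\begin{theorem}\label{t:rigid}
Suppose at least one of $\psi_1,\psi_2$ is stable at $0$ and at least one is
stable at $\infty$. This holds, in particular, if one of them is log-concave.
If $X_{2:n}\le_{st}Y_{2:n}$ or $X_{2:n}\ge_{st}Y_{2:n}$, then $C_1=C_2$.
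\end{theorem}
\begin{proof}
By symmetry we may assume $h_1\le h_2$. By Lemma \ref{l:ends}, $\rho$ attains
its infimum on $(0,1]$ and on $[1,\infty)$. Lemma \ref{l:strong} then gives
$C_1=C_2$.
\end{proof}

\begin{remark}
Theorems 3.15--3.18 of \citet{DK} assume that one generator is log-concave,
and they allow all the marginals to be equal. By Theorem \ref{t:rigid}, their
conclusions then fail for every admissible pair of distinct copulas. The
argument there applies a pointwise inequality between the copulas to
\eqref{e:wave}, where one copula term has a negative coefficient. For a
concrete case, take $n=3$, $\psi_1(t)=e^{-t}$ and $\psi_2(t)=1/(1+t)$. Then
$\phi_2(\psi_1(t))=e^t-1$ is super-additive, but
\[
h_1(1/4)=5/32<8/35=h_2(1/4),\qquad h_1(3/4)=27/32>4/5=h_2(3/4).
\]
\end{remark}

The theorem also has a consequence for unequal marginals. Let $F_b$ be a
continuous distribution function with $F_b(0)=0$. We write
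$\mathrm{ELS}(\lambda,\theta,\alpha;F_b)$ for the distribution function
$[F_b((x-\lambda)/\theta)]^\alpha$, where $\theta,\alpha>0$.

\begin{corollary}\label{c:els}
Let $X_i\sim\mathrm{ELS}(\lambda,\theta,\alpha;F_b)$ and
$Y_i\sim\mathrm{ELS}(\mu,\delta,\beta;F_b)$ for all $i$, where
$\lambda\ge\mu$, $\theta\ge\delta$ and $\alpha\ge\beta$. Suppose one generator
is strict and stable at both ends. Then $X_{2:n}\le_{st}Y_{2:n}$ if and only
if $C_1=C_2$ and $(\lambda,\theta,\alpha)=(\mu,\delta,\beta)$.
\end{corollary}
\begin{proof}
The marginal survival functions of $X_i$ and $Y_i$ satisfy $\bar F\ge\bar G$.
The ordering gives $h_1(\bar G)\le h_1(\bar F)\le h_2(\bar G)$, so that
$h_1\le h_2$ and hence $C_1=C_2$. As $h_1=h_2$ is strictly increasing,
$\bar F=\bar G$. The quantile $\lambda+\theta F_b^{-1}(u^{1/\alpha})$ increases
strictly in each parameter, so the parameters agree. The converse is clear.
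\end{proof}

Stability at a single end excludes one direction for pointwise ordered
copulas.

\begin{theorem}\label{t:dir}
Suppose $X_{2:n}\le_{st}Y_{2:n}$.
\begin{itemize}
\item[(i)] If $C_1\le C_2$ and one generator is stable at $0$, then $C_1=C_2$.
\item[(ii)] If $C_1\ge C_2$ and one generator is stable at $\infty$, then
$C_1=C_2$.
\end{itemize}
If one generator has nonzero tail indices, the stability required in (i) holds
for $n=3$, and that required in (ii) holds for $n\ge4$.
\end{theorem}
\begin{proof}
At $u=\psi_1(t)$, the diagonals of $C_1$ and $C_2$ equal $\psi_1(nt)$ and
$\psi_2(nt\rho(t))$.

(i) Here $\rho(nt)\ge\rho(t)$ whenever $nt<\omega_1$. So the infimum of $\rho$
equals its infimum over $(0,1]$, which is attained by Lemma \ref{l:ends}.
Apply Lemma \ref{l:strong}.

(ii) Here $\rho(nt)\le\rho(t)$ whenever $nt<\omega_1$. Fix $a>0$ with
$n^3a<\omega_1$. By Lemma \ref{l:ends}, $\rho$ has a minimizer $y$ on
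$[a,\infty)$. If $y<n^2a$, then $ny$ is also a minimizer, so we may take
$y\ge n^2a$. By Lemma \ref{l:strong}(ii), $\rho$ is constant on
$I\cap[n^2a,\infty)$. Let $a\to0$.

The last assertion is contained in Lemma \ref{l:tails}.
\end{proof}

We now determine when an ordering does occur. Say that $\psi$ \emph{can be
raised} if some generator $\chi$ has $h_\chi\ge h_\psi$ and
$h_\chi\ne h_\psi$. Define \emph{can be lowered} by reversing the inequality.

\begin{theorem}\label{t:thr}
Let $\psi$ have nonzero tail indices. For $n\ge4$, put $\nu=\nu_0$. Then:
\begin{itemize}
\item[(i)] if $|\nu|>|w_n|$, then $\psi$ cannot be raised;
\item[(ii)] if $|\nu|>|z_n|$, then $\psi$ cannot be lowered;
\item[(iii)] if $|\nu|<|w_n|$ and $\psi$ is completely monotone, then $\psi$
can be raised;
\item[(iv)] if $|\nu|<|z_n|$ and $\psi$ is completely monotone, then $\psi$
can be lowered, by a generator $\chi$ with $C_\chi\le C_\psi$.
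\end{itemize}
For $n=3$, the same statements hold with $\nu=\nu_\infty$ and with the words
``raised'' and ``lowered'' interchanged.
\end{theorem}
\begin{proof}
Write $h=h_\psi$.

(i) By Lemma \ref{l:tails}, $\psi$ is stable at both ends. Apply Theorem
\ref{t:rigid}.

(ii) Here $M(\nu)<M(z_n)$. Let $n\ge4$ and $h_\chi\le h$, and take
$(\psi_1,\psi_2)=(\chi,\psi)$. As $\nu>z_n$, we have
$D_c(t)\le1-\psi(ct)=o(t^{z_n})$ at $0$. So Lemma \ref{l:ends}(i) applies with
$z=z_n$, and Lemma \ref{l:ends}(ii) applies with $z=0$. Let $n=3$ and
$h\le h_\chi$, and take $(\psi_1,\psi_2)=(\psi,\chi)$. As $\nu<z_3$, we have
$D_c(t)\le\psi(t)=o(t^{z_3})$ at $\infty$. So part (ii) of the lemma applies
with $z=z_3$, and part (i) with $z=0$. In both cases $\rho$ attains its
infimum, and the copulas coincide.

(iii) Here $M(\nu)>1$. Choose $\nu'$ strictly between $0$ and $\nu$ with
$q:=M(\nu')<M(\nu)$. The function $g(t)=t^{\nu'}-t^\nu$ satisfies $Lg\le qg$,
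that is,
\[
ng((n-1)t)\le(n-1)g(nt)+qg(t).
\]
As $q>0$, this inequality passes to $g_+=\max(g,0)$. It then passes to the
smooth function $E(t)=\int g_+(ts)\eta(s)\,ds$, where $\eta$ is any smooth
probability density with compact support in $(0,\infty)$.

Let $n\ge4$. Choose $A$ with $h'>q$ on $[\psi(A),1)$, and choose $\eta$ so
that $E=0$ on $[A,\infty)$. Put $\chi=\psi-\eps E$. Near $0$ we have
$E=c_1t^{\nu'}-c_2t^\nu$ with $c_1>0$, so $(-1)^jE^{(j)}<0$ there for
$1\le j\le n$. On the remaining compact part of the support of $E$, each
$(-1)^j\psi^{(j)}$ has a positive minimum. Hence $\chi$ is a generator for
small $\eps>0$, and $\chi\ge\psi(A)$ on $[0,A]$. It follows that
\[
h_\chi(\chi)=L\chi\ge h(\psi)-\eps qE\ge h(\chi),
\]
and the last inequality is strict where $E>0$.

Let $n=3$. Choose $A$ with $h'>q$ on $(0,\psi(A)]$, and choose $\eta$ so that
$E=0$ on $(0,A]$. Now $(-1)^jE^{(j)}>0$ near $\infty$ for $1\le j\le n$. So
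$\chi=\psi+\eps E$ is a generator for small $\eps>0$, and
$L\chi\le h(\psi)+\eps qE\le h(\chi)$, strictly where $E>0$.

(iv) Put $p_0=(n/(n-1))^{\nu-1}$ and
\begin{equation}\label{e:Delta}
\Delta(\gamma)=p_0\int_1^{n/(n-1)}r^{\gamma-1}dr
-(1-p_0)\int_{1/(n-1)}^1r^{\gamma-1}dr .
\end{equation}
Then $\Delta(0)=p_0\log n-\log(n-1)$ has the sign of $\nu-z_n$.

Let $n\ge4$, and fix $\gamma>0$ with $\Delta(\gamma)<0$. Let $\zeta$ be smooth
and decreasing, equal to $1$ near $0$ and to $0$ on $[A,\infty)$. Define
\[
v(t)=t^\gamma\zeta(t),\qquad \rho(t)=1+\eps\int_0^tv(s)\frac{ds}{s},\qquad
\chi(t)=\psi(t\rho(t)).
\]
By repeated use of the monotone density theorem,
$t^{k-1}|\psi^{(k)}(t)|/\kappa(t)$ tends to $\prod_{i=1}^{k-1}(i-\nu)>0$ as
$t\to0$. So \eqref{e:comp} holds on $(0,2A]$. Since $\rho$ is constant on
$[A,\infty)$, Lemma \ref{l:pert} shows that $\chi$ is a generator for small
$\eps$. As $\rho$ is increasing, $t\rho(t)$ is super-additive, and hence
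$C_\chi\le C_\psi$. The monotonicity of $\zeta$ gives
\begin{equation}\label{e:incr}
\begin{split}
\rho(x^+)-\rho(x)&\le\eps v(x)\int_1^{n/(n-1)}r^{\gamma-1}dr,\\
\rho(x)-\rho(x^-)&\ge\eps v(x)\int_{1/(n-1)}^1r^{\gamma-1}dr.
\end{split}
\end{equation}
Thus $Q_\rho(x)\le0$ where $v(x)=0$. Where $v(x)>0$, the two integrands in
\eqref{e:Q}, divided by $\kappa(x)$, are uniformly as close as we wish to
$p_0$ and $1-p_0$, provided first $A$ and then $\eps$ are small. As
$\Delta(\gamma)<0$, we get $Q_\rho(x)<0$ at these points. So $\chi$ lowers
$\psi$.

For $n=3$, fix $\gamma<0$ with $\Delta(\gamma)>0$. Take $A$ large and $\zeta$
increasing, equal to $0$ on $(0,A]$ and to $1$ near $\infty$. Then
\eqref{e:comp} holds on $[A,\infty)$, $\rho$ is still increasing, and both
inequalities in \eqref{e:incr} are reversed. Hence $Q_\rho\ge0$, with strict
inequality where $v>0$.
\end{proof}

\begin{example}\label{x:fam}
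Call a copula isolated if its generator can be neither raised nor lowered.
\begin{itemize}
\item The independence, Frank and Ali--Mikhail--Haq generators (the last with
parameter below $1$) have $(\nu_0,\nu_\infty)=(1,-\infty)$. These copulas are
isolated in every dimension $n\ge3$ in which they exist.
\item The Clayton generator $(1+t)^{-1/\xi}$, $\xi>0$, has indices
$(1,-1/\xi)$. It is isolated for all $n\ge4$. For $n=3$ it is isolated if
$\xi<1/|w_3|\approx3.5$. It can be lowered but not raised if
$1/|w_3|<\xi<1/|z_3|\approx7.4$, and both are possible if $\xi>1/|z_3|$.
\item The Gumbel generator $\exp(-t^{1/\xi})$ and the Joe generator
$1-(1-e^{-t})^{1/\xi}$, $\xi\ge1$, have indices $(1/\xi,-\infty)$. They are
isolated for $n=3$. For $n=4$ they are isolated if $\xi<1/w_4\approx2.8$. They
can be raised but not lowered if $1/w_4<\xi<1/z_4\approx5.2$, and both are
possible if $\xi>1/z_4$.
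\end{itemize}
\end{example}

\subsection{Equality in law}
For identification, one stable end is enough, and nothing is required at the
other end.

\begin{theorem}\label{t:id}
Suppose one of $\psi_1,\psi_2$ is stable at $0$ or at $\infty$. If $X_{2:n}$
and $Y_{2:n}$ have the same law, then $C_1=C_2$.
\end{theorem}
\begin{proof}
Since $h_1=h_2$, the generators are stable at the same ends, and they are both
strict or both non-strict. By Theorem \ref{t:rigid}, we may assume that
exactly one end $e\in\{0,\infty\}$ is not stable. If $e=\infty$, the
generators are strict. Put $\kappa=-\psi_2'$ and $f(t)=t\rho(t)$, which is
finite and strictly increasing on $I$. Interchanging the generators replaces
the value $\rho(t)$ at $t$ by the value $1/\rho(t)$ at $f(t)$. So, by Lemma
\ref{l:ends}, $\rho|_I$ attains its supremum as well as its infimum on
half-lines towards the stable end. By Lemma \ref{l:strong}, it is constant if
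it attains its supremum over $I$. By \eqref{e:Q}, $Q_\rho(x)=0$ whenever
$x^+\in I$. Equivalently, for every $c>0$,
\begin{equation}\label{e:mean}
\int_{\rho(x)}^c\kappa(xr)\,dr=\int_{\rho(x^+)}^c\kappa(x^+r)\,dr
+\int_{\rho(x^-)}^c\big[\kappa(xr)-\kappa(x^+r)\big]dr.
\end{equation}

\emph{Step 1: an a priori bound.} We claim that
\begin{equation}\label{e:win}
\min_{[a,na]}\rho\to\inf_I\rho\quad\text{and}\quad
\max_{[a,na]}\rho\to\sup_I\rho\qquad\text{as }a\to e.
\end{equation}
Let $e=0$. By Lemma \ref{l:strong}(i), the smallest minimizer on
$I\cap[a,\infty)$ is less than $(n-1)a$. After the interchange, the same fact
shows that the smallest maximizer $y$ has $f(y)<(n-1)f(a)$. As
$\rho(y)\ge\rho(a)$, this gives $y<(n-1)a$. Now let $e=\infty$. The equation
$Q_\rho(x)=0$ shows that $\rho(x^+)-\rho(x)$ and $\rho(x)-\rho(x^-)$ have the
same sign. So the largest maximizer, or minimizer, $x$ on $(0,y]$ satisfies
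\begin{equation}\label{e:rec}
x\le y<x^+.
\end{equation}
Taking $y=na$ completes the proof of \eqref{e:win}.

As $f$ is increasing,
$\max_{[a,na]}\rho\le f(na)/a\le n^2\min_{[na,n^2a]}\rho$. Hence
$\sup_I\rho\le n^2\inf_I\rho$. After rescaling $\psi_2$, we may assume that
$\sup_I\rho=1$ and $\rho\ge n^{-2}$. Put $R=n^4$ and
$\Gamma(t)=\kappa(Rt)/\kappa(t)$.

\emph{Step 2: spreading a near-maximum.} Suppose there are $\tau>0$ and a
sequence of points $y\to e$ with
\begin{equation}\label{e:good}
\Gamma(y/R)\ge\tau,\qquad\Gamma(y)\le1-\tau.
\end{equation}
Let $a=y/n^2$, $x\in[a,na]$ and $r\in[n^{-2},1]$. Then $xr$ and $x^+r$ lie in
$[y/R,y]$, where $\kappa(y)\le\kappa\le\kappa(y)/\tau$. By convexity,
\[
\kappa(xr)-\kappa(x^+r)\ge\frac{xr}{n-1}\cdot
\frac{\kappa(y)-\kappa(Ry)}{(R-1)y}\ge\frac{\tau\kappa(y)}{nR^2}.
\]
So \eqref{e:mean} with $c=1$ yields
\[
1-\rho(T_ax)\le nR^2\tau^{-2}\,(1-\rho(x)).
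\]
Fix a small $\eps>0$. There is an $N$, independent of $a$ and of the starting
point, such that the first $N$ points of a $T_a$-orbit meet every subinterval
$[s,(1+\eps)s]$ of $[a,na]$. Start at a maximizer of $\rho$ on $[a,na]$. By
\eqref{e:win} and the last display, $\rho=1-o(1)$ at all $N$ points. Every
$t\in[(1+\eps)a,(1+\eps)na]$ has such a point in $[t/(1+\eps)^2,t]$. Since $f$
is increasing, $\rho(t)\ge(1-o(1))(1+\eps)^{-2}$. By \eqref{e:win},
$\inf\rho\ge(1+\eps)^{-2}$. Thus \eqref{e:good} implies that $\rho=1$ on $I$.

\emph{Step 3: finding the sequence.} Let $e=0$. If $\Gamma(t)\to1$ as $t\to0$,
then \eqref{e:hprime} would make $0$ a stable end. So there are
$0<\tau\le1/R$ and arbitrarily small $t$ with $\Gamma(t)\le1-\tau$. By
\eqref{e:tk}, there is a least $j\ge0$ with $\Gamma(t/R^{j+1})\ge\tau$. Then
$y=t/R^j$ satisfies \eqref{e:good}.

Let $e=\infty$, and suppose that $\Gamma(t)$ does not tend to $0$. There are
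$0<\tau\le1/2$ and arbitrarily large $t$ with $\Gamma(t)\ge\tau$. By
\eqref{e:tk}, there is a least $j\ge1$ with $\Gamma(R^jt)\le1/2$. Then
$y=R^jt$ satisfies \eqref{e:good}.

\emph{Step 4: the case $e=\infty$ and $\Gamma(t)\to0$.} Convexity gives, with
$\tau=1/(2nR)$,
\begin{equation}\label{e:drop}
\kappa(s)-\kappa(s^+)\ge\tau\kappa(s)\qquad\text{for all large }s.
\end{equation}
Let $S(t)=\max_{(0,t]}\rho$. It suffices to show that the continuous
increasing function $S$ is eventually constant.

Put $\ell=(n/(n-1))^{1/2}$, fix $N$ with $\ell^N\ge R$, and let $t$ be large.
Over one of the intervals $[\ell^it,\ell^{i+1}t]$, $0\le i<N$, the function
$\kappa$ is multiplied by a factor at most $\Gamma(t)^{1/N}$. Split that
interval at a point $s$ so that the factor over each part is at most
$\eta(t):=\Gamma(t)^{1/(2N)}$. Any interval $[z,z^+]$ that contains $s$
contains one of the two parts, and therefore $\kappa(z^+)\le\eta(t)\kappa(z)$.

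Choose $y$ with $yS(y)=s$. Let $x$ be the largest maximizer of $\rho$ on
$(0,y]$, and put $c=\rho(x)=S(x)=S(y)$. By \eqref{e:rec}, $s\in[cx,cx^+]$.
Also $t/2\le x<x^+\le Kt/2$, where $K=3n^2\ell^N$. From $Q_\rho(x)=0$ and
\eqref{e:drop},
\[
\tau\kappa(cx)\,(c-\rho(x^-))\le\kappa(cx^+)\,(S(x^+)-c)
\le\eta(t)\kappa(cx)\,(S(x^+)-c).
\]
Next let $w\le x^-$ be large. Since $n\le(n-1)^2$, we have $w^+\le x$, so
$\rho\le c$ at $w^-$, $w$ and $w^+$. The function
$G(\sigma)=\int_{c-\sigma}^c\kappa(wr)\,dr$ is convex and strictly increasing,
with $G(0)=0$. By \eqref{e:mean} and \eqref{e:drop},
\[
G(c-\rho(w))\ge\tau G(c-\rho(w^-))\ge G\big(\tau(c-\rho(w^-))\big).
\]
Thus $c-\rho(w^-)\le(c-\rho(w))/\tau$. Fix $j$ with $(n-1)^j\ge K^2$.
Iterating, we find that for large $t$
\[
S(x)-S\big(x/(n-1)^j\big)\le\eta(t)\tau^{-j}\big(S(x^+)-S(x)\big).
\]
Take $t=2K^i$. As $\eta(t)\to0$, we obtain
\[
S(K^i)-S(K^{i-1})\le S(K^{i+1})-S(K^i)\qquad\text{for all large }i.
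\]
These increments are nonnegative and summable, so they eventually vanish.
\end{proof}

\begin{corollary}\label{c:id}
Given the common continuous marginal, the law of $X_{2:n}$ determines $C_\psi$
among all Archimedean copulas in each of the following cases: $\psi'(0+)$ is
finite; $\nu_\infty=-\infty$; $n=3$ and $\nu_0\in(0,1]$ exists; $n\ge4$ and
$\nu_\infty\in[-\infty,0)$ exists. This covers every copula in Example
\ref{x:fam}.
\end{corollary}
\begin{proof}
Combine Theorem \ref{t:id} with Lemma \ref{l:tails}.
\end{proof}

\begin{remark}
The corollary is false for the sample minimum, by the classical device of a
periodic perturbation (compare \citealp{AFS}). A Gumbel generator with $\xi>1$
satisfies \eqref{e:comp} on $(0,\infty)$. Take
$\rho(t)=1+\eps\sin(2\pi\log t/\log n)$ with $\eps$ small. Then
$\psi(t\rho(t))$ is a generator by Lemma \ref{l:pert}, and it gives the same
diagonal as $\psi$ because $\rho(nt)=\rho(t)$.
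\end{remark}

We close the section by showing that the hypothesis of Theorem \ref{t:id}
cannot be removed when $n\ge4$.

\begin{theorem}\label{t:non}
For every $n\ge4$, there is a continuum of distinct strict $n$-dimensional
Archimedean copulas which, for a given common marginal, all give the same law
of $X_{2:n}$. One of them has a completely monotone generator.
\end{theorem}
\begin{proof}
Fix $0<\nu<z_n$. For a large constant $\Lambda$, chosen below, let
\[
\psi(t)=\tfrac12e^{-t^\nu}+\sum_{j\ge2}2^{-j}e^{-t/\Lambda^j},\qquad
b=\frac{\log2}{\log\Lambda}.
\]
This is a completely monotone generator. For each $k\ge1$, we have
$t^k|\psi^{(k)}(t)|\asymp t^\nu$ near $0$. Near $\infty$, the same quantity is
asymptotic to $\sum_{j\in\mathbb Z}2^{-j}(t/\Lambda^j)^ke^{-t/\Lambda^j}$,
which is $t^{-b}$ times a positive continuous periodic function of $\log t$.
Hence
\begin{equation}\label{e:unif}
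t^k|\psi^{(k)}(t)|\asymp t\kappa(t)\quad\text{on }(0,\infty),
\qquad\text{for each }k\ge1.
\end{equation}
We shall solve $Q_\rho=0$ near $\rho=1$. The linearization of $Q_\rho/\kappa$
there is $P-\mathrm{Id}$, where
\[
Pf(x)=p(x)f(x^+)+(1-p(x))f(x^-),\qquad p(x)=\kappa(x^+)/\kappa(x).
\]
The main task is to invert this operator on functions that decay at both ends.
Below, $\vartheta$ denotes a constant in $(0,1)$ that may be enlarged from one
occurrence to the next.

\emph{Step 1: a weight at infinity.} Let
$\kappa_*(t)=\sum_{j\in\mathbb Z}(2\Lambda)^{-j}e^{-t/\Lambda^j}$, and define
$p_*$ and $P_*$ from $\kappa_*$. Then $p_*(\Lambda x)=p_*(x)$, and
$p(x)-p_*(x)\to0$ as $x\to\infty$. Put $t_0=\Lambda^{-1/2}$,
$J=[t_0/(2n),2n/t_0]$ and $J_0=[t_0/2,2/t_0]$. Note that $x^\pm\in J$ for
$x\in J_0$. As $\Lambda\to\infty$, uniformly on $J$,
\[
\kappa_*(t)=e^{-t}+\frac{1+o(1)}{2\Lambda}.
\]
Therefore
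\[
U(t)=3-\frac1{2\Lambda\kappa_*(t)}+\Big(\frac{t_0}{t}\Big)^3
\]
exceeds $1$ on $J$ for large $\Lambda$. A direct calculation gives
\begin{align*}
(P_*U-U)(x)={}&-\frac{1-p_*(x)}{2\Lambda\kappa_*(x^-)}\\
&+\Big(\frac{t_0}{x}\Big)^3
\Big[p_*(x)\Big(\frac{n-1}{n}\Big)^3+(1-p_*(x))(n-1)^3-1\Big].
\end{align*}
Choose $\eta\in(0,1)$, depending only on $n$, so that the bracket is negative
when $1-p_*(x)\le\eta$. For large $\Lambda$ this covers all $x\in J_0$ with
$x\le\eta$, since there $1-p_*(x)=1-e^{-x/(n-1)}+o(1)$. At the points of $J_0$
where $1-p_*(x)>\eta$, we thus have $x>\eta$ and
\[
(P_*U-U)(x)\le-\frac{\eta}{4\Lambda}+\frac{n^3}{\eta^3\Lambda^{3/2}}<0
\]
for large $\Lambda$. So $P_*U<U$ on $J_0$.

Now set
\[
W_*(t)=\min\{2^{-j}U(t/\Lambda^j):j\in\mathbb Z,\ t/\Lambda^j\in J\}.
\]
Two indices compete only when $t=\Lambda^jt_0r$ with $1/(2n)\le r\le2n$. In
that case the indices $j$ and $j-1$ give the values $2^{-j}(3+r^{-3}+o(1))$
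and $2^{-j}(4+o(1))$, respectively. For large $\Lambda$, the second is smaller
when $r\le1/2$ and the first is smaller when $r\ge2$. Hence a minimizing index
always has $t/\Lambda^j\in J_0$. Fix such a $\Lambda$. By compactness of $J_0$
and periodicity of $p_*$, we get $P_*W_*\le\vartheta W_*$ everywhere. Also
$W_*(t)\asymp t^{-b}$. Since $p-p_*\to0$, it follows that
$PW_*\le\vartheta W_*$ on some interval $[B,\infty)$.

\emph{Step 2: a global weight.} As $\nu<z_n$, we can choose $\gamma>0$ with
$\Delta(\gamma)<0$ in \eqref{e:Delta}. We have
$t^{-\gamma}Pt^\gamma\to1+\gamma\Delta(\gamma)$ as $t\to0$. So
$Pt^\gamma\le\vartheta t^\gamma$ on some interval $(0,A]$. Take $K$ with
$KW_*\ge1$ on $(0,B]$, and let
\[
W(t)=\min\{1,(t/A)^\gamma,KW_*(t)\}\asymp V(t):=\min\{t^\gamma,t^{-b}\}.
\]
Then $PW\le W$ everywhere, and $PW\le\vartheta W$ where $W<1$. The set
$\{W=1\}$ lies in a compact interval $[A,B']$. Choose $N\ge1$ so that
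$x_N:=(n/(n-1))^Nx>B'$ for all $x\ge A$. Since
$W-P^{N+1}W=\sum_{k=0}^NP^k(W-PW)$, we have
\[
(W-P^{N+1}W)(x)\ge(W-PW)(x)+\frac{\kappa(x_N)}{\kappa(x)}(W-PW)(x_N).
\]
The last term is bounded away from zero on $[A,B']$. Hence
$P^{N+1}W\le\vartheta W$ on all of $(0,\infty)$.

\emph{Step 3: inversion.} Let $\mathcal B_j$ be the Banach space of functions
$\sigma\in C^j(0,\infty)$ with finite norm
$\max_{i\le j}\sup|\partial^i\sigma|/V$. By Step 2, the norm of $P^k$ on
$\mathcal B_0$ is $O(\vartheta^k)$. By \eqref{e:unif}, each $\partial^ip$ is
bounded. So $\partial^jP-P\partial^j$ is bounded from $\mathcal B_{j-1}$ to
$\mathcal B_0$. The identity
\[
\partial^jP^k=P^k\partial^j
+\sum_{i=0}^{k-1}P^{k-1-i}(\partial^jP-P\partial^j)P^i
\]
and induction on $j$ show that $P^k$ has norm $O(k^j\vartheta^k)$ on
$\mathcal B_j$. Thus $P-\mathrm{Id}$ is invertible on $\mathcal B_n$.

\emph{Step 4: the nonlinear equation.} Let $\zeta$ be smooth, equal to $0$ on
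$(0,1]$ and to $1$ on $[2,\infty)$. For $(\eps,\sigma)$ near the origin of
$\mathbb R\times\mathcal B_n$, put $\rho=1+\eps\zeta+\sigma$ and
\[
\mathcal F(\eps,\sigma)(x)=\frac{Q_\rho(x)}{\kappa(x)}
=a_+(x)\big[\rho(x^+)-\rho(x)\big]-a_-(x)\big[\rho(x)-\rho(x^-)\big].
\]
Here $a_\pm$ are the averages of the two integrands in \eqref{e:Q} over their
ranges of integration, divided by $\kappa(x)$. The two differences in square
brackets define bounded linear maps from $\mathbb R\times\mathcal B_n$ to
$\mathcal B_n$, because the corresponding differences of $\zeta$ have compact
support. By \eqref{e:unif}, every partial derivative of
$(\log x,r)\mapsto\kappa(xr)/\kappa(x)$ is bounded for $r$ in a compact subset
of $(0,\infty)$. Hence $a_\pm$ are continuously differentiable functions of
$(\eps,\sigma)$ in the norm $\|\cdot\|$. Multiplication by a function of
finite norm $\|\cdot\|$ is bounded on $\mathcal B_n$. So $\mathcal F$ is a
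$C^1$ map into $\mathcal B_n$, with $\mathcal F(0,0)=0$ and
$D_\sigma\mathcal F(0,0)=P-\mathrm{Id}$.

The implicit function theorem gives, for each small $\eps$, a solution
$\rho_\eps$ of $Q_\rho=0$, and $\|\rho_\eps-1\|\to0$ as $\eps\to0$. By
\eqref{e:unif} and Lemma \ref{l:pert}, $\chi_\eps(t)=\psi(t\rho_\eps(t))$ is a
strict generator. By \eqref{e:Q}, $h_{\chi_\eps}=h_\psi$. Finally, the ratio
$\rho_\eps(\infty)/\rho_\eps(0+)=1+\eps$ is unchanged when $\chi_\eps$ is
rescaled. Different values of $\eps$ therefore give different copulas, and
$\chi_0=\psi$.
\end{proof}

\section{Applications}
We describe three uses of the results. In each, there are $n\ge3$ identically
distributed components or bids, with a continuous marginal.
\begin{itemize}
\item Suppose the components of a fail-safe system have an Archimedean
survival copula other than the product copula, but are modelled as
independent. By Theorem \ref{t:rigid}, the computed reliability is too high at
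some mission times and too low at others. So independence is never a
conservative assumption at all times.

\item In auctions, the transaction price identifies the symmetric model with
independent private values, while the identification results of \citet{AH} for
richer models use additional data. Corollary \ref{c:id} gives a complementary
statement. If the marginal law of the bids in a second-price reverse auction
is known and the generator meets one of the stated tail conditions, the law of
the price identifies the Archimedean copula without a parametric assumption.
The same holds in an ordinary second-price auction, because $X_{n-1:n}$ has
distribution function $h_\psi(F)$ when $C_\psi$ is the copula of the bids.

\item Suppose the marginal is ELS with a known baseline, and one of the
location, scale and shape parameters is unknown. Any two candidate marginals
are then ordered as in Corollary \ref{c:els}. If the true generator is strict
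and stable at both ends, the law of $X_{2:n}$ identifies the unknown parameter
and the Archimedean copula together.
\end{itemize}

\section{Conclusion}
For identically distributed variables, the effect of an Archimedean generator
on the second-order statistic is governed by the slopes of the distortion
function near its endpoints. Two stable ends exclude any stochastic ordering
against another Archimedean copula, and one stable end excludes equality in
law. For completely monotone generators with nonzero tail indices, the numbers
$w_n$ and $z_n$ mark where orderings begin to exist.

Three matters are not settled here. We do not know whether the law of
$X_{2:3}$ determines the copula without any tail condition; the construction
in Theorem \ref{t:non} needs $z_n>0$. Theorem \ref{t:thr} leaves one direction
undecided at each of $\nu=w_n$ and $\nu=z_n$. Finally, we have not treated a
fixed collection of unequal marginals within a batch, for which the
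three-point equation \eqref{e:wave} is not available.

\begin{thebibliography}{99}
\bibitem[Alsina et~al.(2006)]{AFS}
Alsina, C., Frank, M.~J. and Schweizer, B. (2006). \emph{Associative
Functions: Triangular Norms and Copulas}. World Scientific.

\bibitem[Arab et~al.(2026)]{AHO}
Arab, I., Hadjikyriakou, M. and Oliveira, P.~E. (2026). Stochastic ordering of
dependent systems under transformation models and Archimedean copulas.
arXiv:2604.26026.

\bibitem[Athey and Haile(2002)]{AH}
Athey, S. and Haile, P.~A. (2002). Identification of standard auction models.
\emph{Econometrica} 70, 2107--2140.

\bibitem[Barmalzan et~al.(2022)]{Bar}
Barmalzan, G., Kosari, S., Hosseinzadeh, A.~A. and Balakrishnan, N. (2022).
Ordering fail-safe systems having dependent components with Archimedean copula
and exponentiated location-scale distributions. \emph{Statistics} 56,
631--661.

\bibitem[Berestycki and Nirenberg(1991)]{BN}
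Berestycki, H. and Nirenberg, L. (1991). On the method of moving planes and
the sliding method. \emph{Bol. Soc. Brasil. Mat.} 22, 1--37.

\bibitem[Bingham et~al.(1987)]{BGT}
Bingham, N.~H., Goldie, C.~M. and Teugels, J.~L. (1987). \emph{Regular
Variation}. Cambridge University Press.

\bibitem[Chen(1997)]{Chen}
Chen, X. (1997). Existence, uniqueness, and asymptotic stability of traveling
waves in nonlocal evolution equations. \emph{Adv. Differential Equations} 2,
125--160.

\bibitem[Das and Kayal(2021)]{DK}
Das, S. and Kayal, S. (2021). On comparison of the second-order statistics
from independent and interdependent exponentiated location-scale distributed
random variables. arXiv:2104.08525.

\bibitem[Dietrich(2026)]{Die}
Dietrich, N.~P. (2026). Archimedean copulas are uniquely determined by their
Kendall distribution function in dimension $d\ge4$. arXiv:2611.41064.

\bibitem[Erdely et~al.(2014)]{EGH}
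Erdely, A., Gonz\'alez-Barrios, J.~M. and Hern\'andez-Cedillo, M.~M. (2014).
Frank's condition for multivariate Archimedean copulas. \emph{Fuzzy Sets and
Systems} 240, 131--136.

\bibitem[Fife and McLeod(1977)]{FM}
Fife, P.~C. and McLeod, J.~B. (1977). The approach of solutions of nonlinear
diffusion equations to travelling front solutions. \emph{Arch. Rational Mech.
Anal.} 65, 335--361.

\bibitem[Foschi et~al.(2021)]{FNS}
Foschi, R., Nappo, G. and Spizzichino, F.~L. (2021). Diagonal sections of
copulas, multivariate conditional hazard rates and distributions of order
statistics for minimally stable lifetimes. arXiv:2106.08297.

\bibitem[Li and Fang(2015)]{LF}
Li, X. and Fang, R. (2015). Ordering properties of order statistics from
random variables of Archimedean copulas with applications. \emph{J.
Multivariate Anal.} 133, 304--320.

\bibitem[Lv(2024)]{Lv}
Lv, G. (2024). Usual stochastic orderings of the second-order statistics with
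dependent heterogeneous semi-parametric distribution random variables.
arXiv:2407.18801.

\bibitem[McNeil and Ne\v{s}lehov\'a(2009)]{MN}
McNeil, A.~J. and Ne\v{s}lehov\'a, J. (2009). Multivariate Archimedean
copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions.
\emph{Ann. Statist.} 37, 3059--3097.

\bibitem[Navarro et~al.(2013)]{Nav}
Navarro, J., del \'Aguila, Y., Sordo, M.~A. and Su\'arez-Llorens, A. (2013).
Stochastic ordering properties for systems with dependent identically
distributed components. \emph{Appl. Stoch. Models Bus. Ind.} 29, 264--278.

\bibitem[P\u{a}lt\u{a}nea(2008)]{Pal}
P\u{a}lt\u{a}nea, E. (2008). On the comparison in hazard rate ordering of
fail-safe systems. \emph{J. Statist. Plann. Inference} 138, 1993--1997.

\bibitem[Stokes(1976)]{Sto}
Stokes, A.~N. (1976). On two types of moving front in quasilinear diffusion.
\emph{Math. Biosci.} 31, 307--315.

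\bibitem[Torrado(2026)]{Tor}
Torrado, N. (2026). Comparing the reliability of coherent systems with
heterogeneous, dependent and distribution-free components. arXiv:2610.06869.
\end{thebibliography}
\end{document}
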